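\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf\Large Sharp lower bounds for the dependence between extreme order statistics and partial sums of continuous i.i.d.\ random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} We determine how close to independent the sum and the extreme order statistics of $n$ continuous i.i.d.\ random variables can be. Dependence is measured by the uniform distance between a joint distribution function and the product of its marginals. For fixed ranks $k$ and $l$, the dependence of the sum on the $k$-th maximum, multiplied by its dependence on the $l$-th minimum, is at least $c/n$, where $c>0$ depends only on $k$ and $l$. The same holds for every symmetric nondecreasing statistic with a continuous distribution, and we find the best asymptotic constant when both factors tend to zero. For sums from a fixed continuous distribution with finite variance, we obtain the leading term of the dependence. We also show that a continuous distribution has finite variance if and only if both dependence coefficients of the sum are square summable with weights $1/n$.
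\end{quote}

\section{Introduction}

Totals and extremes of the same data are often used together, and their joint law is usually approximated by a product. Let $\{X_n,n\ge1\}$ be independent and identically distributed (i.i.d.) with distribution function $F$. Write $S_n$, $M_n^{(k)}$ and $m_n^{(l)}$ for the sum, the $k$-th maximum and the $l$-th minimum of $X_1,\dots,X_n$. Chow and Teugels (1979) proved that $S_n$ and $M_n^{(1)}$ are asymptotically independent when the variance is finite and $a_n(M_n^{(1)}-b_n)$ has a nondegenerate limit distribution $G$.

This theorem was carried over to strongly mixing sequences by Anderson and Turkman (1991) and Hsing (1995a), and to Gaussian sequences by Ho and Hsing (1996). Hsing (1995b) and Hu et al.\ (2009) considered rare values and exceedances in place of the maximum. For the statistical background we refer to Anderson and Turkman (1993) and Feng et al.\ (2022).

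Our starting point is the theorem of Li and Tan (2023), published as Li et al.\ (2024). Suppose that $EX_1=0$, $EX_1^2=1$, and that $G$ is Gumbel, Weibull, or Fr\'echet with index $\alpha>2$. They showed that, for fixed $k$,
\begin{equation}\label{LT}
\lim_{n\to\infty}P\Big(a_n(M_n^{(k)}-b_n)\le x,\ \frac{S_n}{\sqrt n}\le y\Big)
=G(x)\sum_{i=0}^{k-1}\frac{(-\log G(x))^i}{i!}\,\Phi(y),
\end{equation}
where $\Phi$ is the standard normal distribution function.

One can try to improve \eqref{LT} by refining its two factors, by assuming more about $F$, or by replacing $S_n$ with a trimmed sum or another statistic $T_n$. All such improvements are limited by
\begin{equation}\label{Delta}
\Delta^+_{n,k}(T_n)=\sup_{x,y\in\mathbb R}\big|P(M_n^{(k)}\le x,\,T_n\le y)-P(M_n^{(k)}\le x)P(T_n\le y)\big|.
\end{equation}
Indeed, if a product of two distribution functions is uniformly within $\varepsilon$ of the joint distribution function, then each factor is within $\varepsilon$ of its marginal, and so $\varepsilon\ge\Delta^+_{n,k}(T_n)/3$. Define $\Delta^-_{n,l}(T_n)$ in the same way, with $m_n^{(l)}$ in place of $M_n^{(k)}$.

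Exact rates are known for the dependence of order statistics on one another; see Falk and Kohne (1986) and Dytso et al.\ (2020). For sums and maxima, Shi (2026) gives non-asymptotic upper bounds on the distance to independence, together with references going back to the 1960s. Lower bounds for the covariance of increasing events on the discrete cube go back to Talagrand (1996). We know of no earlier distribution-free lower bound for \eqref{Delta}.

This paper has two goals. Throughout, $F$ is continuous and the ranks $k,l$ are fixed. The first goal is to prove that
\begin{equation}\label{UP}
\Delta^+_{n,k}(T_n)\,\Delta^-_{n,l}(T_n)\ge\frac{c(k,l)}{n}
\end{equation}
for every symmetric nondecreasing statistic $T_n$ with a continuous distribution. No moment or domain of attraction condition is needed. One factor can be as small as order $1/n$, but then the other does not tend to zero. In particular, no such statistic becomes independent of both extremes faster than $n^{-1/2}$. When both factors tend to zero we find the best asymptotic constant in \eqref{UP}; for $k=l=1$ it is $1/(2\pi e^2)$.

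The second goal is to find the rate for $S_n$ when $F$ is fixed. For continuous $F$ satisfying the conditions of \eqref{LT}, we show that $\Delta^+_{n,k}(S_n)$ is asymptotic to an explicit multiple of $F^{-1}(1-1/n)/\sqrt n$. We also show that, for continuous $F$, the finite variance hypothesis is itself equivalent to a statement about the speed of asymptotic independence.

\section{The lower bound theorems}

Call $T_n=t_n(X_1,\dots,X_n)$ \emph{admissible} if the Borel function $t_n$ is symmetric and nondecreasing in each argument, and $T_n$ has a continuous distribution. Since $F$ is continuous, sums, trimmed sums, Winsorized sums and order statistics are admissible. In this section $F$ may depend on $n$. Let $I(\cdot)$ be the indicator function, let $\varphi=\Phi'$, and put
$$
\pi_\tau(i)=\frac{e^{-\tau}\tau^i}{i!},\qquad c_k=k\pi_k(k-1)=\frac{k^ke^{-k}}{(k-1)!}.
$$

\textbf{Theorem 2.1.} {\sl Let $F$ be continuous, let $T_n$ be admissible, and fix $k,l\ge1$.

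(i) For every $n\ge\max(2,k,l)$,
$$
\Delta^+_{n,k}(T_n)\,\Delta^-_{n,l}(T_n)\ge\frac{1}{512\,(2k)^k(2l)^l\,n}.
$$

(ii) Along any sequence of values $n\to\infty$ on which $\Delta^+_{n,k}(T_n)\to0$ and $\Delta^-_{n,l}(T_n)\to0$,
\begin{equation}\label{sharp}
\liminf\ n\,\Delta^+_{n,k}(T_n)\,\Delta^-_{n,l}(T_n)\ge\frac{c_kc_l}{2\pi}.
\end{equation}

(iii) The constant in \eqref{sharp} cannot be increased, even for $T_n=S_n$ and continuous, compactly supported $F$ not depending on $n$.}
\medskip

\textbf{Remark 2.2.} Neither symmetry nor monotonicity can be dropped. For $T_n=X_1$ both coefficients are $O(1/n)$. For a uniform sample with $n>k+l$, the symmetric statistic $(M_n^{(k+1)}-m_n^{(l)})/(M_n^{(k)}-m_n^{(l)})$ is independent of $(M_n^{(k)},m_n^{(l)})$.
\medskip

The next theorem gives the least possible dependence on one end of the sample, and on both ends.
\medskip

\textbf{Theorem 2.3.} {\sl For fixed $k\ge1$, as $n\to\infty$,
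\begin{equation}\label{infs}
\inf\Delta^+_{n,k}(T_n)\sim\frac{c_k}{en},\qquad
\inf\max\big\{\Delta^+_{n,k}(T_n),\Delta^-_{n,k}(T_n)\big\}\sim\frac{c_k}{\sqrt{2\pi n}},
\end{equation}
where, for each $n$, the infima are over all continuous $F$ and all admissible $T_n$. Both relations remain true if the infima are restricted to $T_n=S_n$ and continuous, compactly supported $F$.}
\medskip

\textbf{Remark 2.4.} The proof shows that $T_n=m_n^{(1)}$ satisfies $n\Delta^+_{n,k}(T_n)\to c_k/e$. We always have $\Delta^-_{n,l}\le1/4$, and $c_l>\pi/(2e)$ for $l\ge3$. Hence \eqref{sharp} can fail if the coefficients are not assumed to tend to zero. We do not know whether this assumption is needed when $k=l=1$.
\medskip

The proofs rest on three lemmas. Write $X_i=F^{-1}(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. For each $y$, the indicator $f=I(T_n>y)$ is a symmetric nondecreasing function of $U_1,\dots,U_n$. Any statement about the upper end of the sample gives one about the lower end when $f(u)$ is replaced by $1-f(1-u_1,\dots,1-u_n)$. We refer to this as reflection.

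For $0<q<1$ let $N=\sum_{i=1}^nI(U_i>1-q)$. The difference inside the absolute value in \eqref{Delta} equals $\Cov(f,I(N\ge k))$ with $q=1-F(x)$. Every $q\in(0,1)$ occurs, because $F$ is continuous. Let $V_i$ be uniform on $(1-q,1)$ and $W_i$ uniform on $(0,1-q]$, all independent.
\medskip

\textbf{Lemma 2.5.} {\sl For $0\le r<n$ put $w_r=\Cov(I(N>r),I(N\ge k))$ and
\begin{equation}\label{dr}
\begin{split}
d_r=E\big[&f(V_1,\dots,V_r,V_{r+1},W_{r+2},\dots,W_n)\\
&-f(V_1,\dots,V_r,W_{r+1},W_{r+2},\dots,W_n)\big].
\end{split}
\end{equation}
The integrand in \eqref{dr} is nonnegative, $0\le w_r\le P(N>r)$, and
\begin{gather}
\Cov(f,I(N\ge k))=\sum_{r=0}^{n-1}w_rd_r,\label{cov}\\
\bar w:=\sum_{r=0}^{n-1}w_r=nq(1-q)P(\Bin(n-1,q)=k-1).\label{wbar}
\end{gather}
If $q=k/n$ and $n\to\infty$, then $w_r\to w_r^*>0$ for each $r$, and $\sum_{r\ge0}w_r^*=c_k$.}
\medskip

\textbf{Proof:} The integrand is nonnegative since $V_{r+1}\ge W_{r+1}$. By symmetry, $d_r=E(f\mid N=r+1)-E(f\mid N=r)$. Thus $E(f\mid N)=E(f\mid N=0)+\sum_rd_rI(N>r)$, which gives \eqref{cov}. The two events defining $w_r$ are nested, so
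$$
w_r=P\big(N\ge\max(k,r+1)\big)\,P\big(N<\min(k,r+1)\big).
$$
Next, $\bar w=\Cov(N,I(N\ge k))=n\Cov(I(U_1>1-q),I(N\ge k))$, which is \eqref{wbar}. For $q=k/n$, the limit $w_r^*$ is the same covariance for a Poisson variable $N^*$ with mean $k$, and $\Cov(N^*,I(N^*\ge k))=k\pi_k(k-1)$. \eop

The next lemma is the main step. Its submartingale is a discrete version of the one in the stochastic proofs of Bobkov's (1997) isoperimetric inequality by Capitaine et al.\ (1997) and Barthe and Maurey (2000). What makes it usable here is that, by symmetry, the upward and downward jumps of the Doob martingale of $f$ are bounded by two other martingales.
\medskip

\textbf{Lemma 2.6.} {\sl Let $f:(0,1)^n\to\{0,1\}$ be Borel, symmetric and nondecreasing, and let $1\le m\le n$. Let $\omega,\xi_1,\dots,\xi_m,\xi^-,\xi^+$ be independent, where $\omega$ takes values in $(0,1)^{n-m}$, the $\xi_i$ are identically distributed, and $0<\xi^-\le\xi_1\le\xi^+<1$ a.s. Write $f[z]=f(\omega,\xi_1,\dots,\xi_{m-1},z)$ and
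$$
a=E\big(f[\xi^+]-f[\xi_m]\big),\quad b=E\big(f[\xi_m]-f[\xi^-]\big),\quad Y_0=E\big(f[\xi_m]\mid\omega\big).
$$

(i) We have $mab\ge2\big(E[Y_0(1-Y_0)]\big)^2$.

(ii) For any sequence of such systems with $a\to0$, $b\to0$ and $Y_0\to1/2$ in probability, $\liminf mab\ge1/(2\pi)$.}
\medskip

\textbf{Proof:} Let $E_t$ denote expectation given $\omega,\xi_1,\dots,\xi_t$. For $0\le t\le m$ define the nonnegative martingales
$$
Y_t=E_tf[\xi_m],\qquad A_t=E_t\big(f[\xi^+]-f[\xi_m]\big),\qquad B_t=E_t\big(f[\xi_m]-f[\xi^-]\big).
$$
For $t<m$, symmetry and then monotonicity give
$$
Y_t+A_t=E_{t+1}f(\omega,\xi_1,\dots,\xi_t,\xi^+,\xi_{t+2},\dots,\xi_m)\ge Y_{t+1}.
$$
Likewise $Y_t-B_t\le Y_{t+1}$. Thus $D=Y_{t+1}-Y_t$ satisfies $(A_t-D)(D+B_t)\ge0$. Taking expectations, as in the inequality of Bhatia and Davis (2000), we get for every $\lambda>0$
$$
v_t:=E_tD^2\le A_tB_t\le Z_t^2,\qquad Z_t:=\tfrac12(\lambda A_t+\lambda^{-1}B_t).
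$$

Suppose that a continuous function $J:[0,1]\to[0,1]$, a constant $C>0$ and a stopping time $\sigma\le m$ satisfy
\begin{equation}\label{step}
J(Y_t)^2\le\big(E_tJ(Y_{t+1})\big)^2+Cv_t\quad\text{on }\{t<\sigma\}.
\end{equation}
Put $R_t=(J(Y_t)^2+CtZ_t^2)^{1/2}$. The Euclidean norm is convex and $Z_t$ is a martingale. Hence, on $\{t<\sigma\}$,
$$
E_tR_{t+1}\ge\Big(\big(E_tJ(Y_{t+1})\big)^2+C(t+1)Z_t^2\Big)^{1/2}\ge R_t.
$$
It follows that $EJ(Y_0)\le ER_\sigma\le EJ(Y_\sigma)+\sqrt{Cm}\,EZ_0$. Since $\inf_\lambda EZ_0=\sqrt{ab}$,
\begin{equation}\label{iso}
EJ(Y_0)\le EJ(Y_\sigma)+\sqrt{Cmab}.
\end{equation}

For (i), take $J(x)=x(1-x)$ and $\sigma=m$. Then $E_tJ(Y_{t+1})=J(Y_t)-v_t$ and $J\le1/4$, so \eqref{step} holds with $C=1/2$. As $J(Y_m)=0$, the claim follows from \eqref{iso}.

For (ii), let $\mathcal I=\varphi\circ\Phi^{-1}$, which satisfies $\mathcal I\mathcal I''=-1$. Fix $0<\delta<1/2$ and take $J(x)=\mathcal I(\delta+(1-2\delta)x)$. This function is positive and smooth on $[0,1]$, with $J''=-(1-2\delta)^2/J$. By uniform continuity there is $\eta=\eta(\delta)>0$ such that $|J''(x')|\le1/J(x)$ whenever $|x-x'|\le\eta$. Let $\sigma$ be the first $t$ with $A_t+B_t>\eta$, and let $\sigma=m$ if there is none. On $\{t<\sigma\}$ we have $|D|\le\eta$, so Taylor's formula gives
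$$
E_tJ(Y_{t+1})\ge J(Y_t)-\frac{v_t}{2J(Y_t)}.
$$
Since $z^2\ge2J(Y_t)z-J(Y_t)^2$ for all $z$, this yields \eqref{step} with $C=1$.

Doob's inequality gives $P(\sigma<m)\le(a+b)/\eta$, and $J(Y_m)=\mathcal I(\delta)$. By \eqref{iso},
$$
\sqrt{mab}\ge EJ(Y_0)-\mathcal I(\delta)-\frac{a+b}{\eta}\longrightarrow\frac1{\sqrt{2\pi}}-\mathcal I(\delta).
$$
Now let $\delta\to0$. \eop

\textbf{Lemma 2.7.} {\sl Let $n\ge\max(2,k,l)$, $q=1/(2n)$ and $f=I(T_n>y)$. In Lemma 2.6 take $m=n$, and let $\xi^-$, $\xi_i$, $\xi^+$ be uniform on $(0,q)$, $[q,1-q]$, $(1-q,1)$, respectively. Then, for every $y$,
$$
\Delta^+_{n,k}(T_n)\ge\frac{a}{8(2k)^k},\qquad\Delta^-_{n,l}(T_n)\ge\frac{b}{8(2l)^l}.
$$}

\textbf{Proof:} Restricting \eqref{dr} to the event that all $W_i\ge q$ gives $d_0\ge\big(\frac{1-2q}{1-q}\big)^na$. Also $w_0=(1-q)^nP(N\ge k)$. By \eqref{cov},
$$
\Delta^+_{n,k}(T_n)\ge(1-2q)^nP(N\ge k)\,a.
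$$
Here $(1-2q)^n\ge1/4$ and $P(N\ge k)\ge\binom nkq^k(1-q)^n\ge(2k)^{-k}/2$. The second inequality follows by reflection. \eop

\textbf{Proof of Theorem 2.1:} Write $\Delta^+$ and $\Delta^-$ for the two coefficients.

(i) Given any event of positive probability, $T_n$ still has a continuous distribution. So in Lemma 2.7 we can choose $y$ with $Y_0=1/2$. Lemma 2.6(i) then gives $ab\ge1/(8n)$, and (i) follows.

(ii) We apply Lemma 2.6 conditionally on the observations near the two ends. The difficulty is that $\Delta^+$ and $\Delta^-$ average the resulting quantities $a$ and $b$ with different weights. Two buffer intervals will remove this difference.

Fix integers $K,L\ge1$. All $o(1)$ terms refer to $n\to\infty$ with $K$ and $L$ fixed. Cut $(0,1)$ into five intervals. From right to left they are the top, the upper buffer, the middle, the lower buffer and the bottom, of lengths
$$
\frac kn,\qquad\frac Ln,\qquad1-\frac{k+l+2L}{n},\qquad\frac Ln,\qquad\frac ln.
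$$
Let $g(r,i,j,s)$ be the conditional mean of $f=I(T_n>y)$ given that the top, upper buffer, lower buffer and bottom contain $r$, $i$, $j$ and $s$ of the points $U_1,\dots,U_n$, respectively. Choose $y=y_n$ so that $g(0,0,0,0)=1/2$. Put
\begin{align*}
d(r,i,j,s)&=g(r+1,i,j,s)-g(r,i,j,s),\\
a(r,i,j,s)&=g(r,i+1,j,s)-g(r,i,j,s),\\
b(r,i,j,s)&=g(r,i,j,s)-g(r,i,j+1,s).
\end{align*}
Monotonicity gives $0\le a\le d$ and $b\ge0$.

\emph{Step 1: the differences tend to zero.} Use Lemma 2.5 with $q=k/n$. In \eqref{dr}, consider the event that $W_{r+1}$ lies in the middle and that $W_{r+2},\dots,W_n$ have counts $i,j,s$ in the two buffers and the bottom. Its probability tends to $\pi_L(i)\pi_L(j)\pi_l(s)$. Given this event, the integrand has mean $d(r,i,j,s)$. Hence, for fixed $r$ and any fixed finite set $\Lambda$ of triples,
\begin{equation}\label{finite}
\sum_{(i,j,s)\in\Lambda}\pi_L(i)\pi_L(j)\pi_l(s)\,d(r,i,j,s)\le(1+o(1))d_r\le(1+o(1))\frac{\Delta^+}{w_r^*}.
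\end{equation}
The numbers $w_r^*$ do not depend on $L$. Since $\Delta^+\to0$, the differences of $g$ in $r$ and in $i$ tend to zero at each fixed quadruple. By reflection, so do the differences in $j$ and in $s$. In particular $g(r,i,j,s)\to1/2$.

\emph{Step 2: a bound at each quadruple.} Fix $(r,i,j,s)$. In Lemma 2.6 let $\omega$ consist of $r+i+j+s$ independent points, uniform in the four outer intervals according to these counts. Let $\xi^-$, $\xi_1$ and $\xi^+$ be uniform on the lower buffer, the middle and the upper buffer. The numbers $a,b$ of that lemma are then $a(r,i,j,s)$ and $b(r,i,j,s)$, and $m/n\to1$.

Replace the $r+i$ high points of $\omega$ by new independent middle points, and then do the same with its $j+s$ low points. The first change cannot increase $f$, and the second cannot decrease it. The final value of $f$ is independent of $\omega$ and has mean $1/2$. Therefore
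$$
E|Y_0-\tfrac12|\le\big[g(r,i,j,s)-g(0,0,j,s)\big]+\big[g(0,0,0,0)-g(0,0,j,s)\big]\to0.
$$
Lemma 2.6(ii) now gives
\begin{equation}\label{point}
\liminf\ n\,a(r,i,j,s)\,b(r,i,j,s)\ge\frac1{2\pi}.
\end{equation}

\emph{Step 3: averaging.} Let $\chi(i)=(1-|i-L|L^{-2/3})_+$. Put $p(i)=\pi_L(i)\chi(i)$ for $i\ge0$, and $p(-1)=0$. Then $p$ has finite support, and $\sum_ip(i)\ge1-L^{-1/6}$ because $\pi_L$ has variance $L$. For $i\ge0$,
\begin{equation}\label{flat}
|p(i-1)-p(i)|=\pi_L(i)\Big|\frac iL\chi(i-1)-\chi(i)\Big|\le3L^{-1/3}\pi_L(i).
\end{equation}
Define
$$
\alpha_r=\sum_{i,j\ge0}\ \sum_{s\le K}p(i)p(j)\pi_l(s)\,a(r,i,j,s).
$$
By \eqref{finite}, $\alpha_r\le(1+o(1))d_r$. Thus \eqref{cov} gives
\begin{equation}\label{minalpha}
\Big(\sum_{r\le K}w_r^*\Big)\min_{r\le K}\alpha_r\le(1+o(1))\Delta^+.
\end{equation}
Next, $a(r+1,i,j,s)-a(r,i,j,s)=d(r,i+1,j,s)-d(r,i,j,s)$. Summing by parts in $i$, and using \eqref{flat} and \eqref{finite}, we obtain
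\begin{align*}
|\alpha_{r+1}-\alpha_r|&=\Big|\sum_{i,j\ge0}\ \sum_{s\le K}\big(p(i-1)-p(i)\big)p(j)\pi_l(s)\,d(r,i,j,s)\Big|\\
&\le(3L^{-1/3}+o(1))\,\Delta^+/w_r^*.
\end{align*}
Together with \eqref{minalpha}, this shows that
\begin{equation}\label{maxalpha}
\max_{r\le K}\alpha_r\le\bigg(\frac1{\sum_{r\le K}w_r^*}+3L^{-1/3}\sum_{r<K}\frac1{w_r^*}+o(1)\bigg)\Delta^+.
\end{equation}

Consider the finitely supported weight $\mu(r,i,j,s)=\pi_k(r)p(i)p(j)\pi_l(s)$, where $r,s\le K$. We have $\sum\mu a\le\max_{r\le K}\alpha_r$. Given $0<\varepsilon<1$, choose first $K$ and then $L$ large. By \eqref{maxalpha} and its reflection, for all large $n$,
$$
\sum\mu\ge1-\varepsilon,\qquad\sum\mu a\le(1+\varepsilon)\frac{\Delta^+}{c_k},\qquad\sum\mu b\le(1+\varepsilon)\frac{\Delta^-}{c_l}.
$$
The Cauchy--Schwarz inequality and \eqref{point} give
$$
(1+\varepsilon)^2\,\frac{n\Delta^+\Delta^-}{c_kc_l}\ge\Big(\sum\mu\sqrt{nab}\Big)^2\ge\frac{(1-\varepsilon)^2}{2\pi}-o(1).
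$$
As $\varepsilon$ is arbitrary, \eqref{sharp} follows.

(iii) Let $X_1=(\zeta+\varepsilon\zeta')/\sqrt{1+\varepsilon^2/3}$, where $\zeta$ is a fair sign and $\zeta'$ is independent of $\zeta$ and uniform on $[-1,1]$. This distribution is continuous and symmetric, has variance $1$, and has right endpoint $x_\varepsilon=(1+\varepsilon)/\sqrt{1+\varepsilon^2/3}$. We apply Corollary 3.2 below, whose proof uses only Lemma 2.5 from this section. It gives
\begin{equation}\label{example}
\Delta^+_{n,k}(S_n)\sim\frac{c_kx_\varepsilon}{\sqrt{2\pi n}},\qquad\Delta^-_{n,l}(S_n)\sim\frac{c_lx_\varepsilon}{\sqrt{2\pi n}}.
\end{equation}
Since $x_\varepsilon\to1$ as $\varepsilon\to0$, this proves (iii). \eop

\textbf{Proof of Theorem 2.3:} Consider first the second relation in \eqref{infs}. The upper bound follows from \eqref{example}. For the lower bound it suffices to consider sequences along which the maximum is $O(n^{-1/2})$, and Theorem 2.1(ii) applies to these.

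For the lower bound in the first relation, we may assume that $\Delta^+_{n,k}(T_n)\to0$. Use Lemma 2.5 with $q=k/n$, and choose $y$ so that $E(f\mid N=0)=1/e$. By \eqref{cov}, $d_r\to0$ for each $r$. Fix $r$, let $m=n-r$ and $\omega=(V_1,\dots,V_r)$, and put
$$
Y=E\big(f(\omega,W_{r+1},\dots,W_n)\mid\omega\big),\quad Y^+=E\big(f(\omega,V_{r+1},W_{r+2},\dots,W_n)\mid\omega\big).
$$
The set $\{u\in(0,1-q]^m:f(\omega,u)=1\}$ has normalized volume $Y$. By symmetry and monotonicity, each of its $m$ projections on the coordinate hyperplanes has normalized volume at most $Y^+$. The inequality of Loomis and Whitney (1949) bounds $Y^{m-1}$ by the product of these volumes. Thus $Y^+\ge Y^{1-1/m}$, and
$$
d_r=E(Y^+-Y)\ge\frac1mE\big[Y\log(1/Y)\big].
$$
Now $Y\ge1/e$ and $EY-1/e=d_0+\dots+d_{r-1}\to0$. Hence $\liminf nd_r\ge1/e$. By \eqref{cov} and Fatou's lemma, $\liminf n\Delta^+_{n,k}(T_n)\ge c_k/e$.

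For the upper bound, first take $T_n=\min_iU_i$. Let $\psi(u)=P(\Bin(n,\min(u,1))\ge k)$. For $0<u<1$,
$$
u\psi'(u)=kP(\Bin(n,u)=k)\le kP(\Bin(n,k/n)=k)=c_k+o(1).
$$
With $v=1-y\in(0,1)$ we get, uniformly in $q$ and $v$,
$$
\Cov(f,I(N\ge k))=v^n\big(\psi(q/v)-\psi(q)\big)\le(c_k+o(1))\,v^n\log\frac1v\le\frac{c_k+o(1)}{en}.
$$
Finally, let $X_i=-e^{-\lambda U_i}$. The statistic $-\lambda^{-1}\log(-S_n)$ is a strictly increasing function of $S_n$. It differs by at most $\lambda^{-1}\log n$ from $\min_iU_i$, which has a bounded density. So for each $n$ we have $\Delta^+_{n,k}(S_n)\to\Delta^+_{n,k}(\min_iU_i)$ as $\lambda\to\infty$. \eop

\section{The rate theorems for partial sums}

In this section $F$ is fixed and $T_n=S_n$. We write $\Delta^+_{n,k}$ and $\Delta^-_{n,l}$ for the two coefficients. Put
$$
Q(s)=F^{-1}(1-s),\qquad\rho_n=n\int_0^{1/n}\min\Big(1,\frac{Q(s)}{\sqrt n}\Big)\,ds.
$$

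\textbf{Theorem 3.1.} {\sl Let $F$ be continuous with $EX_1=0$ and $EX_1^2=1$, and fix $k\ge1$. Write $\tau=n(1-F(x))$. Then, uniformly in $x,y\in\mathbb R$,
\begin{equation}\label{expansion}
\begin{split}
&P(M_n^{(k)}\le x,\,S_n\le y\sqrt n)-P(M_n^{(k)}\le x)P(S_n\le y\sqrt n)\\
&\qquad=n\pi_\tau(k-1)\,E\Big[\Big(\Phi(y)-\Phi\Big(y-\frac{X_1}{\sqrt n}\Big)\Big)I(X_1>x)\Big]+o(\rho_n).
\end{split}
\end{equation}
Moreover $\rho_n\to0$, and $\Delta^+_{n,k}/\rho_n$ is bounded away from $0$ and $\infty$ for large $n$.}
\medskip

\textbf{Corollary 3.2.} {\sl Under the conditions of Theorem 3.1, suppose that $Q$ is regularly varying at $0$ with index $-\gamma$, where $0\le\gamma\le1/2$. Then
$$
\Delta^+_{n,k}\sim\frac{(k-\gamma)^{k-\gamma}e^{-(k-\gamma)}}{(1-\gamma)(k-1)!}\cdot\frac{Q(1/n)}{\sqrt{2\pi n}}.
$$}

The hypothesis holds with $\gamma=1/\alpha$ in the Fr\'echet domain of attraction with index $\alpha$. It holds with $\gamma=0$ in the Gumbel domain, and whenever the right endpoint is finite (see de Haan and Ferreira 2006, Chapter 1). So the corollary covers every continuous $F$ allowed in \eqref{LT}. For the normal distribution, for example, $\Delta^+_{n,k}\sim c_k\sqrt{\log n/(\pi n)}$.
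\medskip

\textbf{Theorem 3.3.} {\sl Let $F$ be any continuous distribution function, and fix $k,l\ge1$. Then $EX_1^2<\infty$ if and only if
\begin{equation}\label{series}
\sum_{n\ge\max(k,l)}\frac1n\big(\Delta^+_{n,k}+\Delta^-_{n,l}\big)^2<\infty.
\end{equation}}

\textbf{Remark 3.4.} For every $\beta>1/2$ there is a continuous $F$ with mean $0$, variance $1$ and $Q(s)\sim c\,s^{-1/2}(\log(1/s))^{-\beta}$ for some $c>0$. It belongs to the boundary case $\alpha=2$, which is excluded in Remark 2.2 of Li and Tan (2023). By Corollary 3.2, $\Delta^+_{n,k}$ then has exact order $(\log n)^{-\beta}$. By Theorem 3.3, no continuous $F$ with finite variance gives this order with $\beta\le1/2$.
\medskip

We need one more lemma. Its second part is the local limit theorem of Stone (1965) for a slightly truncated distribution, and the proof follows the classical one. From now on $V_i$ and $W_i$ denote the variables of Lemma 2.5 after the map $F^{-1}$ has been applied. Thus $V_i$ is distributed as $Q(s)$ with $s$ uniform on $(0,q)$, and $W_i$ as $Q(s)$ with $s$ uniform on $(q,1)$. The letters $C,c$ denote positive constants depending only on $F,k,l$.
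\medskip

\textbf{Lemma 3.5.} {\sl Under the conditions of Theorem 3.1, let $S'$ be the sum of $m$ independent copies of $W_1$.

(i) If $q\le1/2$, then $P(u<S'\le v)\le C(1+v-u)/\sqrt m$ for all $u\le v$.

(ii) If $q=q_n=O(1/n)$ and $m=m_n\sim n$, then $EW_1=o(n^{-1/2})$ and, uniformly in $u\le v$,
$$
P(u<S'\le v)=\Phi\Big(\frac v{\sqrt n}\Big)-\Phi\Big(\frac u{\sqrt n}\Big)+o\Big(\min\Big(1,\frac{1+v-u}{\sqrt n}\Big)\Big).
$$}

\textbf{Proof:} (i) The law of $W_1$ has density at most $2$ with respect to that of $X_1$. Since $F$ is uniformly continuous, there is $h>0$, not depending on $q$, such that $W_1$ falls in any interval of length $h$ with probability at most $1/2$. By the Kolmogorov--Rogozin inequality (Petrov 1995, Chapter 2), $S'$ falls in any such interval with probability at most $C/\sqrt m$. Cover $(u,v]$ by intervals of this length.

(ii) The variables $W_1^2$ are uniformly integrable in $n$, and $EW_1^2\to1$. As $EX_1=0$,
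$$
|EW_1|\le2\Big|\int_0^qQ\Big|\le2\Big(q\int_0^qQ^2\Big)^{1/2}=o(n^{-1/2}).
$$
Hence the characteristic function $\kappa_n$ of $W_1$ satisfies $\kappa_n(t/\sqrt n)^m\to e^{-t^2/2}$. This proves the estimate with a uniform error $o(1)$.

Uniform integrability also gives $\delta>0$ such that $|\kappa_n(t)|\le e^{-t^2/4}$ for $|t|\le\delta$ and large $n$. Further, $\kappa_n$ converges uniformly to the characteristic function of the nonlattice law $F$. Thus $\limsup_n\sup_{\delta\le|t|\le T}|\kappa_n(t)|<1$ for every $T>\delta$. Let $\psi$ be a continuous integrable function whose Fourier transform has compact support. Fourier inversion and dominated convergence give
$$
\sup_u\Big|\sqrt n\,E\psi(S'-u)-\varphi(u/\sqrt n)\int\psi\Big|\to0.
$$
The indicator of $(0,h]$ lies between two such functions whose integrals are arbitrarily close (Selberg's functions; see Vaaler 1985). Therefore
$$
\sup_u\big|\sqrt n\,P(u<S'\le u+h)-h\varphi(u/\sqrt n)\big|\to0
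$$
for each $h>0$. By monotonicity in $h$, the convergence is uniform for $h\le1$. Splitting $(u,v]$ into at most $1+v-u$ intervals of length at most $1$ gives the estimate with error $o((1+v-u)/\sqrt n)$. \eop

\textbf{Proof of Theorem 3.1:} Let $q=\tau/n$. The cases $q=0$ and $q=1$ are immediate. Otherwise the left side of \eqref{expansion} is $\sum_rw_rd_r$, by Lemma 2.5 with $f=I(S_n>y\sqrt n)$.

Fix $0<q_0\le1/4$ with $Q(q_0)>0$. For large $n$,
\begin{equation}\label{rho}
\frac{Q(q_0)}{\sqrt n}\le\rho_n\le\sqrt n\int_0^{1/n}Q\le\Big(\int_0^{1/n}Q^2\Big)^{1/2}\to0.
\end{equation}
If $q>q_0$, the left side of \eqref{expansion} is at most $P(N<k)$, and the main term is at most $n\pi_\tau(k-1)$ in absolute value. Both are exponentially small in $n$, uniformly in $q>q_0$. So assume $q\le q_0$, and put
$$
\theta=E\min(1,V_1/\sqrt n),\qquad\Psi=E\big[\Phi(y)-\Phi(y-V_1/\sqrt n)\big].
$$
The main term is $\tau\pi_\tau(k-1)\Psi$. Since $Q$ is positive and nonincreasing on $(0,q_0]$,
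\begin{equation}\label{theta}
0\le\Psi\le\theta,\qquad\theta\ge c/\sqrt n,\qquad\tau\theta\le\max(1,\tau)\rho_n.
\end{equation}
Write $V=V_{r+1}$, $W=W_{r+1}$, $Z=V_1+\dots+V_r$ and $S'=W_{r+2}+\dots+W_n$. Then
\begin{equation}\label{pivot}
d_r=P\big(y\sqrt n-Z-V<S'\le y\sqrt n-Z-W\big).
\end{equation}
Also, $E|W|\le2$ and \eqref{theta} imply
\begin{equation}\label{length}
E\min\big(1,(1+V-W)/\sqrt n\big)\le C\theta.
\end{equation}

Fix $K\ge1$, and suppose first that $\tau>K$. Lemma 3.5(i), with \eqref{theta}--\eqref{length}, gives $d_r\le C\rho_n$ for $r\le n/2$. The terms with $r>n/2$ contribute at most $nP(N>n/2)$, which is exponentially small. By \eqref{wbar}, $\bar w\le\tau^ke^{-\tau/2}$ for $n\ge2k$. Thus both the left side of \eqref{expansion} and the main term are at most
\begin{equation}\label{large}
C\tau^ke^{-\tau/2}\rho_n+o(\rho_n).
\end{equation}

Now suppose that $\tau\le K$. By Lemma 3.5(ii), \eqref{pivot} and \eqref{length}, uniformly in $y$, $\tau\le K$ and $r\le\sqrt n$,
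$$
d_r=E\Big[\Phi\Big(y-\frac{Z+W}{\sqrt n}\Big)-\Phi\Big(y-\frac{Z+V}{\sqrt n}\Big)\Big]+o(\theta).
$$
By Taylor's formula and independence, deleting $W$ changes the right side by at most $|EW|/\sqrt n+EW^2/n=o(\theta)$. For $h\ge0$, the nonnegative function $y\mapsto\Phi(y)-\Phi(y-h)$ and the absolute value of its derivative are both at most $\min(1,h)$. Deleting $Z$ therefore costs at most $\theta E\min(1,Z/\sqrt n)\le r\theta^2$. We obtain
$$
|d_r-\Psi|\le o(\theta)+r\theta^2\qquad(r\le\sqrt n).
$$
By Lemma 2.5,
$$
\bar w\le\tau,\qquad\sum_rrw_r\le\tfrac12EN(N-1)\le\tau^2,\qquad\sum_{r>\sqrt n}w_r\le\frac{EN^3}{n}=O(1/n).
$$
Using \eqref{rho} and \eqref{theta}, we conclude that
$$
\sum_rw_rd_r=\bar w\Psi+o(\tau\theta)+O(\tau^2\theta^2)+O(1/n)=\bar w\Psi+o(\rho_n).
$$
Finally, $\bar w=(1+o(1))\tau\pi_\tau(k-1)$ uniformly for $0<\tau\le K$. This proves \eqref{expansion} on that range. Since $K$ is arbitrary, \eqref{large} extends it to all $\tau$.

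By \eqref{theta} the main term is uniformly $O(\rho_n)$. At $\tau=1$ and $y=0$ it is at least $\pi_1(k-1)\varphi(1)\rho_n$. This proves the last assertion. \eop

\textbf{Proof of Corollary 3.2:} Put $h_n=Q(1/n)/\sqrt n$, which tends to zero by \eqref{rho}. By Karamata's theorem,
$$
\frac{\sqrt n}{h_n}\int_0^{\tau/n}Q\longrightarrow\frac{\tau^{1-\gamma}}{1-\gamma}.
$$
The convergence is uniform for $0\le\tau\le K$, by monotonicity. In particular $\rho_n=O(h_n)$. For $\tau\le K$, the main term of \eqref{expansion} is at most $\varphi(0)\pi_\tau(k-1)\sqrt n\int_0^{\tau/n}Q$. Using \eqref{large} for $\tau>K$ and letting $K\to\infty$, we get
$$
\limsup\frac{\Delta^+_{n,k}}{h_n}\le\frac{\varphi(0)}{1-\gamma}\,\sup_{\tau>0}\tau^{1-\gamma}\pi_\tau(k-1).
$$
The supremum is attained at $\tau=k-\gamma$. For this $\tau$ and $y=0$, the main term equals
$$
\pi_\tau(k-1)\int_0^\tau\Big[\Phi\Big(\frac{Q(s/n)}{\sqrt n}\Big)-\frac12\Big]ds.
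$$
After division by $h_n$, the integrand tends to $\varphi(0)s^{-\gamma}$. Fatou's lemma gives the matching lower bound. \eop

\textbf{Proof of Theorem 3.3:} The coefficients are unchanged by increasing affine transformations of $X_1$. Suppose that $EX_1^2<\infty$, and standardize. Let $H(s)=\int_0^s\max(Q,0)$. By Theorem 3.1 and \eqref{rho}, $(\Delta^+_{n,k})^2/n\le CH(1/n)^2$ for large $n$. Hardy's inequality gives
$$
\sum_{n\ge2}H(1/n)^2\le\int_0^1\Big(\frac{H(s)}s\Big)^2ds\le4\int_0^1Q^2<\infty.
$$
The same argument applies to $-X_1$, so \eqref{series} holds.

Conversely, suppose that $EX_1^2=\infty$, and translate so that $Q(1/2)=0$. For $n\ge2$ let $q=1/(2n)$ and
$$
R_n=Q(q)-Q(1-q)>0,\qquad\sigma_n^2=\frac1{1-2q}\int_q^{1-q}Q^2.
$$
In the setting of Lemma 2.7, with $f=I(S_n>y)$, put $S'=\sum_{i<n}F^{-1}(\xi_i)$. Then
$$
a+b\ge P\big(y-Q(q)<S'\le y-Q(1-q)\big).
$$
By Chebyshev's inequality, $S'$ lies in some interval of length $4\sigma_n\sqrt n$ with probability at least $3/4$. This interval is covered by at most $1+4\sigma_n\sqrt n/R_n$ half-open intervals of length $R_n$. Choosing $y$ to match the most likely of them, we deduce from Lemma 2.7 that, for $n\ge\max(2,k,l)$,
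\begin{equation}\label{conc}
\big(\Delta^+_{n,k}+\Delta^-_{n,l}\big)^2\ge\frac{c}{1+n\sigma_n^2/R_n^2}.
\end{equation}

For $i\ge1$ let $z_i=2^{-i}R_{2^i}^2$. The set where $2^{-i-1}\le\min(s,1-s)\le2^{-i}$ has measure $2^{-i}$, and $|Q|\le R_{2^i}$ on it. The integral of $Q^2$ over this set is therefore at most $z_i$. Hence $\sum_iz_i=\infty$. The same decomposition, and the monotonicity of $R_n$, show that for $2^i\le n<2^{i+1}$,
$$
\sigma_n^2\le2\big(z_1+\dots+z_i+R_n^2/n\big),\qquad R_n^2/n\ge z_i/2.
$$
Thus $1+n\sigma_n^2/R_n^2\le7(z_1+\dots+z_i)/z_i$. By \eqref{conc}, for all large $i$,
$$
\sum_{2^i\le n<2^{i+1}}\frac1n\big(\Delta^+_{n,k}+\Delta^-_{n,l}\big)^2\ge\frac{c\,z_i}{z_1+\dots+z_i}.
$$
Since $\sum_iz_i=\infty$, the sum of the right side over $i$ diverges, by the Abel--Dini theorem. So \eqref{series} fails. \eop

\end{document}
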